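# Exact Lévy-flight tail in the critical orthogonal power-law random matrix ensemble at arbitrary coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study wave packets in the critical power-law banded ensemble of real symmetric Gaussian matrices, at any fixed coupling $b>0$. We prove that the averaged probability of being at distance at least $R$ from the origin at time $t$ equals $b^2A(t)/R+O((t/R)^{1+c})$, where $A(t)\asymp t$ is an explicit functional of the exact averaged density of states. The estimate is uniform in $1\le t\le R$ and in the size $N\ge R^2$ of the periodic chain. Hence the dynamical exponent is one, without logarithmic corrections, and the Lévy-flight tail has the golden-rule amplitude at every coupling. For the unitary ensemble we prove the same formula when $R\ge t(\ln R)^{51}$.

## I. Introduction

A disordered chain whose random hopping amplitudes decay as the inverse distance is expected to be critical at every coupling [2,3]. We consider the standard model on a ring of $N$ sites, with $|r|$ the periodic distance. Up to Hermitian symmetry, the entries of $H$ are independent centered Gaussians with

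$$
\mathbb E H_{xx}^2=\beta^{-1},\qquad \mathbb E|H_{xy}|^2=s_{x-y}\quad(x\ne y),\qquad s_r=\frac{b^2}{2(b^2+|r|^2)}. \tag{1}
$$

The hoppings are real for $\beta=1$ and circular complex for $\beta=2$. Let $\rho$ be the averaged density of states. The averaged wave packet is $P(r,t)=\mathbb E|(e^{-itH})_{r0}|^2$. Its energy-resolved version is the density correlation function

$$
\hat{\mathcal D}_r(\varepsilon,t)=2\pi\,\mathbb E\big[\delta(\varepsilon-H)_{r0}\,(e^{it(H-\varepsilon)})_{0r}\big].
$$

According to Chalker's scaling hypothesis [4], $r\hat{\mathcal D}_r$ depends on $r$ and $t$ only through $r/t$.

Kravtsov, Yevtushenko, Snajberk and Cuevas [1] computed this function to leading order of the virial expansion in $b\ll1$. They found a multifractal regime at $r\ll bt$ and a Lévy-flight tail

$$
\hat{\mathcal D}_r(0,t)\simeq 2\pi^2\rho(0)^2\,b^2\,t/r^2,\qquad r\gg bt. \tag{2}
$$

From the next virial order and from numerics for $\beta=1$, they concluded that the exponent in (2) is independent of $b$. They also noted that their derivation does not cover large $b$.

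For $b\gg1$, the sigma model of Mirlin *et al.* [2] predicts such a tail with an unrenormalized coefficient. On the rigorous side, Fan, Yang and Yin [5] proved quantum diffusion estimates for complex power-law band matrices, including the critical exponent. They require the bandwidth, our $b$, to grow at least as $N^\epsilon$. The deterministic linear light cone for free particles [6] requires hopping that decays faster than $r^{-2}$. We know of no earlier proof, at fixed $b$, of either the tail or the scaling $r\sim t$.

Here we prove both for $\beta=1$. Let $\mathcal B_t$ be the set of functions $f(\lambda)=\int_{-t}^te^{-iu\lambda}\omega(du)$, where $\omega$ is a complex measure of total variation at most one. It contains $e^{-it\lambda}$. Put

$$
\mathcal T[f]=\sum_{|r|\ge R}\mathbb E|f(H)_{r0}|^2,\qquad
A[f]=\iint\Big|\frac{f(\lambda)-f(\lambda')}{\lambda-\lambda'}\Big|^2\rho(\lambda)\rho(\lambda')\,d\lambda\,d\lambda'.
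$$

**Theorem.** *There is an absolute constant $c\in(0,1)$, and for each $b>0$ a constant $C$, with the following property. Let $1\le t\le R$, $N\ge R^2$ and $f\in\mathcal B_t$. If $\beta=2$, assume also $R\ge t(\ln R)^{51}$. Then*

$$
\Big|\mathcal T[f]-\frac{b^2A[f]}{R}\Big|\le C\Big(\frac tR\Big)^{1+c}. \tag{3}
$$

For $\beta=1$, the limit $t\to\infty$ may thus be taken at fixed $b$ and fixed $R/t$. This is the limit that defines the scaling function.

Following Levitov [7], we sort the hops by length. Hops much longer than $t$ can be treated to first order. The difficulty lies with the $\ln t$ shorter scales, whose contributions, estimated one at a time, add up to logarithms. We remove these logarithms by comparing level broadening with Cauchy noise. The comparison builds on Lloyd's observation [8] that Cauchy disorder acts as an imaginary energy shift, and it is related to Büttiker's dephasing probes [9].

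Section II collects bounds on the local density of states. Sections III and IV treat the long and the short hops. Section V sets up the comparison with Cauchy noise, which is applied to spreading in Section VI and to self-averaging in Section VII. Section VIII proves the Theorem, and Section IX compares it with [1].

## II. Local density of states

We write $z=E+i\eta$, $G=(H-z)^{-1}$ and $U_u=e^{-iuH}$. Let $\mu_x$ be the spectral measure at site $x$, and put

$$
\nu_x=\operatorname{Im}G_{xx}=\eta\|G\delta_x\|^2=(p_\eta*\mu_x)(E),\qquad p_\eta(E)=\frac{\eta}{E^2+\eta^2}.
$$

For matrices, $\|X\|$ is the operator norm, $\|X\|_m$ is the Schatten norm, and $\|X\|_*^2=N^{-1}\mathbb E\|X\|_2^2$. Constants may depend on $b$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-m})$ for every $m$. We use this only for quantities with polynomially bounded moments, so the exceptional events are negligible in averages.

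Call an ensemble *admissible* if it is obtained from (1) by decreasing the $s_r$.

**Lemma 1.** *In an admissible ensemble, $\rho\le C$, each moment of $\rho$ is bounded uniformly in $N$, and*

$$
\mathbb E\,2^{\eta\sum_xa_x\nu_x}\le e^{C\eta\sum_xa_x}\qquad(0\le a_x\le1,\ \eta>0). \tag{4}
$$

*For $1/\ell\le\eta\le1$ and $m\ge1$, the average $\bar\nu_x=\sum_y\ell\,\nu_y/(\ell^2+|x-y|^2)$ satisfies*

$$
\mathbb E\bar\nu_0^{\,m}\le C_m,\qquad\int\mathbb E\bar\nu_0^{\,m}\,dE\le C_m. \tag{5}
$$

*Proof.* We use the estimate of Minami, Graf and Vaghi [11]. For a fixed Hermitian matrix plus an i.i.d. diagonal with density at most $C_0$, every principal minor of $\operatorname{Im}G$ of order $n$ has mean at most $(\pi C_0)^n$.

The case $n=1$ gives $\rho\le C$. The moments are bounded by Wick's theorem, since $\sum s_r\le C$. The matrix $X=\eta a^{1/2}(\operatorname{Im}G)a^{1/2}$ has spectrum in $[0,1]$, so $2^{\operatorname{Tr}X}\le\det(1+X)$. Expanding in principal minors gives (4).

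By Jensen's inequality, (4) implies $\mathbb E2^{\bar\nu_0}\le C$. This gives the first bound in (5), and then $\mathbb E\bar\nu_0^{\,m}\le C_m(\mathbb E\nu_0)^{3/4}$ by Hölder's inequality. The second bound follows by Hölder's inequality in $E$, because $\int(1+|E|)^{1/2}\,\mathbb E\nu_0\,dE\le C$. ∎

Since $\bar\nu_x\le C\bar\nu_y$ for $|x-y|\le\ell$, averaging over translations shows that one factor $\bar\nu_0$ in (5) may be replaced by $\nu_0$. By Hölder's inequality, the factors may belong to different admissible matrices with a translation-invariant joint law. References to (5) include these variants.

Large energies are controlled by

$$
\int_{|E|>E_0}\mathbb E\nu_0\,dE\le\frac{C_m}{E_0^m}+\frac{C\eta}{E_0},\qquad
\mathbb E\sum_{x\ne0}|G_{x0}|^2\le\frac C{E^4}\quad(|E|>N^2,\ \eta\ge N^{-1}). \tag{6}
$$

Both follow from the moment bounds. For the second, use $G_{x0}=z^{-1}(GH)_{x0}$ and $\mathbb P(\|H\|>|E|/2)\le C_m|E|^{-m}$.

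We need two ways of passing between energy and time, with $\eta=1/t$.

First, a bounded function $F$ with Fourier spectrum in $[-2t,2t]$ satisfies $F=p_\eta*h*F$ with $|h|\le Cp_\eta$. Indeed, take $\hat h(u)$ to be $\pi^{-1}e^{|u|/t}$ times a smooth cutoff in $u/t$. Since $p_\eta*p_\eta\le Cp_\eta$,

$$
\int F\,d\mu_x\le C\int F\,\nu_x\,dE\qquad\text{if }F\ge0. \tag{7}
$$

Second, Plancherel's theorem applied to $G=i\int_0^\infty e^{iuz}U_u\,du$ gives time-averaged bounds. Suppose that $\sigma\ge0$ is even and $\sigma(u+u')\le2\sigma(u)+2\sigma(u')$. Writing $u=(u+u')-u'$ and averaging over $u'\in[0,t]$ gives

$$
\sup_{|u|\le t}\sigma(u)^2\le\frac Ct\int_0^\infty e^{-2u/t}\sigma(u)^2\,du. \tag{8}
$$

## III. Expansion in the long hops

Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be linear in between. Given an integer cutoff $L$, write $H=H_0+W$ with independent terms. The matrix $H_0$ contains the diagonal and has hopping variances $s_r\chi(|r|/L)$. The matrix $W$ has variances $w_r=s_r(1-\chi(|r|/L))$.

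A superscript $0$ refers to $H_0$. In this section $\ell=L$ and $\eta=1/t$. Define

$$
T_u^{xy}=-i\int_0^uU^0_{u'}\,\delta_x\delta_y^*\,U^0_{u-u'}\,du'.
$$

**Lemma 2.** *For every $N$, $1\le t\le L$ and $|u|\le t$,*

$$
\|U_u-U_u^0\|_*^2\le C\frac tL,\qquad
\Big\|U_u-U^0_u-\sum_{x,y}W_{xy}T_u^{xy}\Big\|_*^2\le C\Big(\frac tL\Big)^{3/2}.
$$

*Proof. A golden-rule bound.* Let $\Pi_x$ project on the sites within distance $L$ of $x$. Let $\phi_x(u)$ be one of

$$
U_u\delta_x,\qquad (U_u-U^0_u)\delta_x,\qquad (1-\Pi_x)U^0_u\delta_x,
$$

and suppose that $\mathbb E\|\phi_x(u)\|^2\le\epsilon$ for $|u|\le t$. We claim that, for $V=U$ or $U^0$,

$$
\sum_yw_{x-y}\,\mathbb E\Big\|\int_0^u\phi_x(u')\,\delta_y^*V_{u-u'}\,du'\Big\|_2^2\le C\sqrt\epsilon\,\frac tL. \tag{9}
$$

The squared norm is the integral of $F(E)=\|\int_0^ue^{iEu'}\phi_x(u')du'\|^2$ against $\mu_y$ or $\mu_y^0$. By (7), the left side of (9) is at most $CL^{-1}\int\mathbb E[F(\bar\nu_x+\bar\nu^0_x)]dE$. Plancherel's theorem gives $\int\mathbb EF\,dE\le2\pi t\epsilon$, and the spectral theorem gives $F\le Ct(\nu_x+\nu_x^0)$. The Cauchy–Schwarz inequality and (5) now give (9). Taking adjoints, the same holds with $\phi$ on the right.

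The Gaussian Poincaré inequality in $W$, together with (9) for $\epsilon=1$, gives

$$
\|U_u-\mathbb E_WU_u\|_*^2\le Ct/L .
$$

*The mean.* Let $G$ be the resolvent of $H_0+\sqrt\tau W$, $0\le\tau\le1$. Gaussian integration by parts gives

$$
\partial_\tau\mathbb E_WG=\mathbb E_W\big[G(\operatorname{diag}d+X)G\big],\qquad d_x=\sum_yw_{x-y}G_{yy},
$$

where $X_{xy}=w_{x-y}G_{yx}$ for $\beta=1$ and $X=0$ for $\beta=2$. We have

$$
\int\|GXG\|_*^2\,dE\le Ct^5L^{-4},\qquad \|G(\operatorname{diag}d)G\|_*^2\le t^3\,\mathbb E[\nu_0|d_0|^2].
$$

The bounds $w_r+L|w_{r+1}-w_r|\le C/(L^2+|r|^2)$ imply

$$
|\operatorname{Im}d_x|\le C\bar\nu_x/L,\qquad|\operatorname{Im}(d_{x+1}-d_x)|\le C\bar\nu_x/L^2 .
$$

The real parts are Hilbert transforms in $E$ of the imaginary parts. By M. Riesz's theorem and (5), the norms of $d_0$ and $d_{x+1}-d_x$ in $L^4(dE\,d\mathbb P)$ are at most $C/L$ and $C/L^2$. So $d_*=\max_{0\le x<L}|d_x|$ has norm at most $C/L$. Averaging over translations,

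$$
\int\mathbb E[\nu_0|d_0|^2]\,dE\le C\int\mathbb E[\bar\nu_0d_*^2]\,dE\le CL^{-2}.
$$

Integrating in $\tau$, we get $\int\|\mathbb E_WG-G^0\|_*^2dE\le Ct^3/L^2$ at $\tau=1$.

Put $\bar U=\mathbb E_WU$, $\tilde U=U-\bar U$ and $\sigma(u)=\|\bar U_u-U_u^0\|_*$. Then

$$
\bar U_{u+u'}=\bar U_u\bar U_{u'}+\mathbb E_W[\tilde U_u\tilde U_{u'}].
$$

Also $\|\mathbb E_W\tilde U_u\tilde U_u^*\|_*=\|1-\bar U_u\bar U_u^*\|_*\le2\sigma(u)$, and likewise in the opposite order. By the matrix Cauchy–Schwarz inequality, the last term above has norm at most $2\sqrt{\sigma(u)\sigma(u')}$. Thus (8) applies and gives $\sigma(u)\le Ct/L$. This proves the first assertion.

*The remainder.* Its $W$-mean has norm $\sigma(u)$. Its derivative in the entry $W_{xy}$ is the sum of two integrals of the form (9), each containing one factor $U-U^0$. The Poincaré inequality and (9) with $\epsilon=Ct/L$ finish the proof. ∎

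In particular, $\mathbb E\|(U_u-U^0_u)\delta_0\|^2\le C(1+|u|)/L$ for all $u$. Since $\nu_0=\eta\|G\delta_0\|^2$ and $\int\nu_0\,dE=\pi$, Plancherel's theorem and the Cauchy–Schwarz inequality give

$$
\int\mathbb E|\nu_0-\nu_0^0|\,dE\le C(\eta L)^{-1/2}\qquad(0<\eta\le1). \tag{10}
$$

## IV. Spreading by short hops, up to logarithms

From now on $N$ is large and $\mathcal L=\ln N$. In this section $G=G^0$. Let $\Theta$ be multiplication by a real function with $|\theta_x-\theta_y|\le C|x-y|$, and define

$$
Q=\eta^2\|[\Theta,G]\|_2^2,\qquad D(\eta)=\frac1N\int\mathbb EQ\,dE.
$$

**Lemma 3.** *Let $L\le N$ and $1/L\le\eta\le1$. For each $|E|\le N^2$, w.o.p.,*

$$
|G_{xy}|\le2\eta^{-1}e^{-|x-y|/(\mathcal L^8L)}\quad\text{for all }x,y. \tag{11}
$$

*Moreover, $D(\eta)\le C(L+\mathcal L^{16}/\eta)$.*

*Proof.* For dyadic $\ell\le2L$, let $H^\ell$ be the part of $H_0$ with $\ell\le|x-y|<2\ell$. Let $B_{xy}=\kappa_{xy}H^\ell_{xy}$, with deterministic $|\kappa_{xy}|\le\ell$. Let $G'$ be the resolvent of $H'=H_0-H^\ell$, and put

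$$
\gamma=\max(\eta,\mathcal L^5/\ell),\qquad Y'=|H'-E-i\gamma|,\qquad Y=|H_0-z|.
$$

W.o.p. $\|H_0\|,\|H'\|\le N$. For $|\lambda|\le2N^2$ we have

$$
|\lambda-i\gamma|^{-1}\le C\sum_{0\le j\le C\mathcal L}\operatorname{Im}(\lambda-i2^j\gamma)^{-1}. \tag{12}
$$

Hence (4) gives $\sum_{|y-x|\le2\ell}(Y'^{-1})_{yy}\le C\mathcal L\ell$ for all $x$, w.o.p.

A centered Gaussian $N\times N$ matrix $Z$ satisfies $\mathbb P(\|Z\|\ge v)\le2Ne^{-v^2/(2\sigma^2)}$, where $\sigma^2=\max(\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|)$ [12]. Conditionally on $H'$, the means of $BY'^{-1}B^*$ and $B^*Y'^{-1}B$ are bounded by

$$
C\operatorname{diag}_x\Big(\sum_{|y-x|\le2\ell}(Y'^{-1})_{yy}\Big)\le C\mathcal L\ell .
$$

So $Y'^{-1/2}BY'^{-1/2}$ has $\sigma^2\le C\mathcal L\ell/\gamma$, and w.o.p.

$$
\|Y'^{-1/2}BY'^{-1/2}\|\le\mathcal L^2\sqrt{\ell/\gamma}. \tag{13}
$$

In particular, $\|Y'^{-1/2}H^\ell Y'^{-1/2}\|\le\mathcal L^2(\gamma\ell)^{-1/2}\le\frac12$. At every spectral parameter $E+i\gamma'$ with $\gamma'\ge\gamma$, the Neumann series gives

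$$
\|Y'^{1/2}GY'^{1/2}\|\le2,\qquad\|Y'^{1/2}(G-G')Y'^{1/2}\|\le2\mathcal L^2(\gamma\ell)^{-1/2}. \tag{14}
$$

By (12) and (14), $\|Y^{-1/2}Y'^{1/2}\|^2\le C\mathcal L\gamma/\eta$. Therefore

$$
\|Y^{-1/2}BY^{-1/2}\|\le C\mathcal L^3\sqrt{\gamma\ell}/\eta\le C\mathcal L^6L. \tag{15}
$$

We now use the Combes–Thomas argument [13]. Conjugate $H_0$ by $e^{|\cdot-y|/(\mathcal L^8L)}$. Summing (15) over $\ell$, the change of $H_0$, sandwiched between factors $Y^{-1/2}$, has norm at most $C/\mathcal L\le\frac12$. The conjugated resolvent thus has norm at most $2/\eta$, which proves (11).

For $D$, energies $|E|>N^2$ are negligible by (6). Split $[\Theta,G]=G[H_0,\Theta]G$ into $O(\mathcal L)$ terms, each a bounded multiple of some $GBG$. If $\|X\|\le C\mathcal L^6/\eta$ w.o.p., then

$$
\eta^2\int_{|E|\le N^2}\|Y^{-1/2}XY^{-1/2}\|_*^2\,dE\le C\mathcal L^{13}/\eta,
$$

because $\int_{|E|\le N^2}\operatorname{Tr}Y^{-1}dE\le CN\mathcal L$. The same holds with $Y'$. By (15), this covers $GBG$ when $\eta\ell<\mathcal L^5$. By (13) and (14), it covers $GBG-G'BG'$ when $\eta\ell\ge\mathcal L^5$. In the latter case, the independence of $B$ and $G'$ together with (5) gives

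$$
\eta^2\int\|G'BG'\|_*^2\,dE\le C\sum_{|y|\le2\ell}\int\mathbb E[\nu'_0\nu'_y]\,dE\le C\ell .
$$

Summing the square roots over $\ell$ yields $D^{1/2}\le C(\sqrt L+\mathcal L^8\eta^{-1/2})$. ∎

## V. Level broadening as Cauchy noise

In Sections V–VII we assume

$$
L\le N\le L^{7/4},\qquad N\text{ a large multiple of }k=901, \tag{16}
$$

and we put $M=\mathcal L^{1/4}$. In this section $\beta=1$, and $H$ stands for either the full matrix or $H_0$.

For a real unit vector $\xi$, let $g=\xi^TG\xi$, $\psi=G\xi/g$ and $\Gamma=\eta\|\psi\|^2$. The resolvent of $H+v\xi\xi^T$ is

$$
G_v=G_\infty+g_v\psi\psi^T,\qquad g_v=\frac g{1+vg},\qquad\operatorname{Im}g_v=\Gamma|g_v|^2. \tag{17}
$$

Thus $\|G_\infty\|\le1/\eta$, $|g_v|\le1/\Gamma$ and $\int|g_v|^2dv=\pi/\Gamma$.

The generator of Cauchy noise in the direction $\xi\xi^T$ is

$$
\mathcal C_\xi\mathcal F=\frac1\pi\int_0^\infty\big[\mathcal F(H+v\xi\xi^T)+\mathcal F(H-v\xi\xi^T)-2\mathcal F(H)\big]\frac{dv}{v^2}.
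$$

Split it as $\mathcal C_\xi^<+\mathcal C_\xi^>$ by inserting $\chi(v/M)$ and $1-\chi(v/M)$. For $\mathcal F=g$ the integrand is $2g^3/(1-v^2g^2)$, so

$$
\mathcal C_\xi g=ig^2,\qquad
|\mathcal C^>_\xi g|=\frac{|g|^2}{\pi M}\Big|\int_M^{2M}\ln\frac{vg-1}{vg+1}\,dv\Big|\le C|g|^2\min\Big(1,\frac1{M|g|}\Big). \tag{18}
$$

In particular, for any real orthonormal basis,

$$
\partial_\eta G=iG^2=\sum_\xi ig^2\psi\psi^T=\sum_\xi\mathcal C_\xi G. \tag{19}
$$

The small jumps have almost no effect on averages. This follows from a fluctuation bound of the type used by Wehr and Aizenman [10].

**Lemma 4.** *Partition the ring into intervals $\Lambda$, all of length $1$ or all of length $k$. Let $\int d\xi$ be the uniform average over real unit vectors supported in $\Lambda$. If $\eta\le\mathcal L^{40}/L$, then every $\mathcal F$ that is bounded together with its first two derivatives satisfies*

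$$
\eta\,\Big|\mathbb E\sum_\Lambda\int d\xi\;\mathcal C_\xi^<\mathcal F\Big|\le L^{-1/9}(\mathbb E\mathcal F^2)^{1/2}.
$$

*Proof.* The shift by $v\xi\xi^T$ multiplies the Gaussian density by $e^{vZ-v^2\mathbb EZ^2/2}$. Here $Z$ is linear in the entries of the block $H_\Lambda$, and $\mathbb EZ^2\le C$. Hence the term belonging to $\Lambda$ equals $\mathbb E[h_\Lambda\mathcal F]$, where $h_\Lambda$ is a centered function of $H_\Lambda$ with $\mathbb Eh_\Lambda^2\le e^{CM^2}$.

The $h_\Lambda$ are independent, so their sum has variance at most $Ne^{CM^2}$. By (16), $\eta\sqrt Ne^{CM^2}\le L^{-1/8+o(1)}$. The Cauchy–Schwarz inequality completes the proof. ∎

## VI. Spreading by short hops without logarithms

The bound (18) gives no gain when $g$ is small. We first show that $g$ is rarely small for all $\xi$ in a block. In this section $G=G^0$, and $G_\Lambda$ is its restriction to an interval $\Lambda$ of $k$ sites.

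**Lemma 5.** *For $\beta=1$, $\tau\ge1$ and $|z|\le\tau/4$, we have $\mathbb P(\|G_\Lambda\|\le1/\tau)\le C\tau^{-300}$.*

*Proof.* Schur's formula reads $G_\Lambda^{-1}=(H_0)_\Lambda-z-JG'J^T$. Here $G'$ is the resolvent on the complement of $\Lambda$, and the coupling $J$ is independent of $G'$. We may assume $\|(H_0)_\Lambda\|\le\tau/4$. On the event in question, all singular values of $JG'J^T$ are then at least $\tau/2$.

Put $a_y=\operatorname{dist}(y,\Lambda)^{-5/4}$ and $X=a^{1/2}G'a^{1/2}$. Since $\operatorname{Im}X\ge0$,

$$
\det(1+X^*X)\le|\det(1-iX)|^2 .
$$

A principal minor of $G'$ is a diagonal entry $G'_{yy}$ times a smaller minor of the resolvent with $y$ deleted. Integrating over the diagonal entries of $H_0$ one at a time, as in the fractional moment method [14], gives $\mathbb E|\det G'_I|^{9/10}\le C^{|I|}$. Expanding in principal minors,

$$
\mathbb E|\det(1-iX)|^{9/10}\le\prod_y\big(1+Ca_y^{9/10}\big)\le C.
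$$

Thus $\det(1+X^*X)\le\tau^{900}$ outside an event of probability $C\tau^{-405}$. Separating the singular values above $\sqrt\tau$ then gives $X=X_1+X_2$, with $\operatorname{rank}X_1\le900$ and $\|X_2\|_2^2\le900\tau$. For the last bound, use $\ln(1+y)\ge(y/\tau)\ln(1+\tau)$ on $[0,\tau]$.

Let $\tilde J=Ja^{-1/2}$. Since $k>900$, the matrix $\tilde JX_1\tilde J^T$ has a kernel. Our event therefore forces $\|\tilde JX_2\tilde J^T\|\ge\tau/2$.

Row $x$ of $\tilde J$ is a standard Gaussian vector times a diagonal matrix $S_x$ with entries at most $C\operatorname{dist}(\cdot,\Lambda)^{-3/8}$. So $\|S_x\|_4\le C$. Given $G'$, the $(x,y)$ entry of $\tilde JX_2\tilde J^T$ has $L^m$ norm at most $C_m\|S_xX_2S_y\|_1\le C_m\sqrt\tau$. Markov's inequality finishes the proof. ∎

**Proposition 6.** *Assume (16) and $1\le t\le L$. If $\beta=2$, assume $L\ge\mathcal L^{16}t$. Then, for $|u|\le t$,*

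$$
\sum_x|x|^2\,\mathbb E|(U^0_u)_{x0}|^2\le CLt.
$$

*Proof.* Use blocks of length $k$. Let $\theta_x$ be $N\cos(2\pi\hat x/N)$ or $N\sin(2\pi\hat x/N)$, where $\hat x$ is the first site of the block of $x$. The increments of these two functions control $|x-y|$ up to an additive constant. The function $\|[\Theta,U_u^0]\|_*$ is even and subadditive. By (8), it therefore suffices to prove $D(1/t)\le CL$.

Lemma 3 gives this bound for $\eta\ge\eta_0=\mathcal L^{16}/L$. It remains to treat $\beta=1$ and $1/L\le\eta\le\eta_0$.

*A differential inequality.* Let $\xi$ be supported in a block $\Lambda$. Put $\varphi=(\Theta-\theta_\Lambda)\psi$, and let $\varphi_\perp$ be its component orthogonal to $\psi$. Define

$$
\Omega=[\Theta,\psi\psi^T]=\varphi\psi^T-\psi\varphi^T,\qquad
\alpha=\eta^2\operatorname{Tr}\big([\Theta,G_\infty]^*\Omega\big),\qquad
\sigma=\eta\|\varphi_\perp\|^2 .
$$

Then $\eta^2\|\Omega\|_2^2=2\Gamma\sigma$. By (17),

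$$
Q(H_0+v\xi\xi^T)=\mathrm{const}+\operatorname{Re}(\zeta g_v),\qquad\zeta=2\alpha-2i\sigma. \tag{20}
$$

The identity $G-G^*=2i\eta GG^*$ gives $G_\infty\bar\psi=(\psi-\bar\psi)/(2i\eta)$. Hence $\|[\Theta,G_\infty]\bar\psi\|\le2\|\varphi\|/\eta$. Since $[\Theta,G_\infty]$ is antisymmetric, $|\alpha|\le4\eta\|\varphi\|^2$. Setting $Q_\xi=\eta^2\|[\Theta,G]\xi\|^2=\eta^2|g|^2\|\varphi\|^2$, we obtain

$$
|\zeta||g|^2\le10\,Q_\xi/\eta,\qquad\sigma|g|^2\le Q_\xi/\eta. \tag{21}
$$

Choose an orthonormal basis in each block, so that $Q=\sum_\xi Q_\xi$. By (19),

$$
\partial_\eta Q=\sum_\xi\Big[\frac{2Q_\xi}\eta+2\operatorname{Re}(i\alpha g^2)-4\sigma(\operatorname{Im}g)^2\Big].
$$

By (18) and (20), $\mathcal C_\xi Q=2\operatorname{Re}(i\alpha g^2)+2\sigma\operatorname{Re}(g^2)$. Subtracting, and using (21),

$$
\partial_\eta Q-\sum_\xi\mathcal C_\xi Q=2\sum_\xi\Big(\frac{Q_\xi}\eta-\sigma|g|^2\Big)\ge0. \tag{22}
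$$

We average (22) over rotations of the basis in each block.

*Large jumps.* Write $Q_\Lambda=\sum_{x\in\Lambda}Q_{\delta_x}$, so that $Q_\xi\le Q_\Lambda$. For $|E|\le N^2$, (11) and $\eta\le\eta_0$ give, w.o.p.,

$$
Q_\Lambda\le C\mathcal L^{36}L\sum_{x\in\Lambda}\nu_x+N^{-10}. \tag{23}
$$

By (6), the energies $|E|>M^{1/4}$ therefore contribute at most $CL$ to $D$. Fix $|E|\le M^{1/4}$.

We have $\int d\xi\,|g|^{-1/4}\le C\|G_\Lambda\|^{-1/4}$. To see this, pass to a Gaussian $\xi$ by homogeneity. Then diagonalize the larger of $\operatorname{Re}G_\Lambda$ and $\operatorname{Im}G_\Lambda$, and integrate first over the coordinate whose eigenvalue is largest in modulus.

Together with (18), (20) and (21), this gives

$$
\eta\int d\xi\,|\mathcal C_\xi^>Q|\le CQ_\Lambda\min\big(1,(M\|G_\Lambda\|)^{-1/4}\big).
$$

If $\|G_\Lambda\|>M^{-1/2}$, the right side is at most $CM^{-1/8}Q_\Lambda$. The opposite event has probability at most $C\mathcal L^{-37}$ by Lemma 5. On it $\nu_x\le1$ for $x\in\Lambda$, so by (23) it contributes at most $CL/\mathcal L$ to the mean.

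*Integration in $\eta$.* By (23) and (5), $(\mathbb EQ^2)^{1/2}\le CN\mathcal L^{36}L$. Lemma 4 thus controls the small jumps, and $q=\mathbb EQ/N$ satisfies

$$
\eta\,\partial_\eta q\ge-CM^{-1/8}q-CL/\mathcal L .
$$

Since $\ln(\eta_0/\eta)\le16\ln\mathcal L$, Gronwall's inequality gives $q(\eta)\le Cq(\eta_0)+CL\ln\mathcal L/\mathcal L$. Integrating over $|E|\le M^{1/4}$ and using $D(\eta_0)\le CL$ proves the claim. ∎

## VII. Self-averaging of the local density of states

A subscript $[x]$ denotes the average over the sites $x,\dots,x+L-1$.

**Proposition 7.** *Assume (16) and $1/L\le\eta\le1$, and put $n=\eta L$. If $\beta=2$, assume $n\ge\mathcal L^{40}$. Then*

$$
\int\mathbb E\big|\nu^0_{[0]}-p_\eta*\rho\big|^2dE\le Cn^{-1/1600}.
$$

*Proof.* By (10) and interpolation with the third moment in (5), it suffices to show, for the full matrix $H$, that

$$
I(\eta):=\int\mathbb E|\nu_{[0]}-\mathbb E\nu_0|\,dE\le Cn^{-1/800}.
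$$

*The case $n\ge\mathcal L^{40}$.* Cut off the hopping at $L'=\lceil L/\sqrt n\rceil$. By (10), this changes $I$ by at most $Cn^{-1/4}$.

Let $\ell=\lceil Ln^{-1/4}\rceil$, so that $\ell\ge\mathcal L^{10}L'/2$, and let $|E|\le N^2$. In the truncated model, restrict the matrix to the sites within distance $\ell$ of $x$. By (11) and the resolvent identity, this changes $\nu_x$ by at most $N^{-10}$, w.o.p. Covariances at distances above $2\ell$ are therefore negligible, and (5) gives

$$
\operatorname{Var}\nu_{[0]}\le\frac1L\sum_{|y|\le2\ell}\mathbb E[\nu_0\nu_y]+N^{-1}\le Cn^{-1/4}.
$$

Use this for $|E|\le n^{1/16}$ and (6) elsewhere. The result is $I(\eta)\le Cn^{-1/16}$.

*The case $n<\mathcal L^{40}$, $\beta=1$.* Let $\eta_1=\mathcal L^{40}/L$ and $\kappa=\mathbb E\nu_0(E+i\eta_1)$. Put

$$
\Phi(y)=\sqrt{1+y^2}-1,\qquad\mathcal F=\sum_y\Phi(\nu_{[y]}-\kappa).
$$

Take $\xi=\delta_x$, and let $\Delta_y(v)$ be the change of $\nu_{[y]}$ under the perturbation $v\xi\xi^T$. From (17),

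$$
\sum_y|\Delta_y|\le\frac2\eta,\qquad\sum_y\Delta_y^2\le v^2|g|^2|g_v|^2\frac{\Gamma^2}{\eta^2L}.
$$

Since $|\Phi'|\le1$, the first bound gives $|\mathcal C^>_{\delta_x}\mathcal F|\le C/(\eta M)$. Since $\Phi''\le1$, the second bound, Taylor's formula and (19) give

$$
\sum_x\mathcal C_{\delta_x}\mathcal F-\partial_\eta\mathcal F\le\frac1{2\pi}\sum_{x,y}\int_{\mathbb R}\Delta_y^2\,\frac{dv}{v^2}\le\sum_x\frac{\nu_x}{2\eta^2L}.
$$

As $\mathbb E\mathcal F^2\le CN^2$, Lemma 4 shows that $q=\mathbb E\mathcal F/N$ satisfies $\eta\,\partial_\eta q\ge-C/(\eta L)-C/M$. Hence

$$
q(\eta)\le q(\eta_1)+\frac Cn+\frac{C\ln\mathcal L}M\le q(\eta_1)+Cn^{-1/200}.
$$

The first case gives $\int q(\eta_1)dE\le I(\eta_1)\le C\mathcal L^{-5/2}$. Also $\mathbb E|\nu_{[0]}-\kappa|\le C\sqrt q$, because $y^2=\Phi(\Phi+2)$. With (6), we obtain $I(\eta)\le CE_0n^{-1/400}+C/E_0$ for $E_0\ge1$. Choose $E_0=n^{1/800}$. ∎

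## VIII. The Lévy-flight tail

We now prove the Theorem. Put $K=R/t$ and $\eta=1/t$. Write $\mathcal K(\mu,\mu')$ for the integral of $|(f(\lambda)-f(\lambda'))/(\lambda-\lambda')|^2$ against $\mu\otimes\mu'$, so that $A[f]=\mathcal K(\rho,\rho)$.

This kernel is at most $Ct\,p_\eta(\lambda-\lambda')$, and it has Fourier spectrum in $[-2t,2t]$ in each variable. The reproducing formula preceding (7) therefore gives, for signed measures,

$$
|\mathcal K(\mu,\mu')|\le Ct\,\|p_\eta*\mu\|_{L^2}\|p_\eta*\mu'\|_{L^2}. \tag{24}
$$

In particular $A[f]\le Ct$, so (3) is trivial for bounded $K$. We assume that $K$, and hence $R$, is large.

*Reduction to a small ring.* Let $N_0$ be the least multiple of $k$ above $R^{4/3}$, and let $L_1=\lceil R^{6/5}\rceil$. Identify the ring of size $N_0$ with an interval centered at $0$ in the ring of size $N$. We claim that the two models can be coupled so that

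$$
\mathbb E\|(U^{(N)}_u-U_u^{(N_0)})\delta_0\|^2\le C(1+|u|)/L_1\quad\text{for all }u. \tag{25}
$$

We may assume $|u|\le L_1$. By Lemma 2, we may cut off both models at $L_1$. We then couple them so that their columns $|x|\le N_0/4$ agree.

On the small ring, apply (11) and (6) with broadening $1/L_1$. By Plancherel's theorem, the mean weight of the wave packet on $|x|>N_0/4$, integrated over $|u|\le L_1$, is at most $CN_0^{-6}$. The difference of the two matrices, acting on vectors supported in the interval, has norm at most $N_0$ outside an event of probability $O(N_0^{-m})$. Duhamel's formula bounds the mean squared difference by $CL_1N_0^{-4}$. This proves (25).

By (25), passing from $N$ to $N_0$ changes $\mathcal T[f]^{1/2}$ by at most $C\sqrt{t/L_1}\le CK^{-3/5}$. As in (10), it changes $p_\eta*\rho$ by at most $CK^{-1/2}$ in $L^1$. By $\rho\le C$ and (24), it changes $A[f]$ by at most $CtK^{-1/4}$. It therefore suffices to prove (3) on the ring of size $N_0$.

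*A single long hop.* Take $N=N_0$ and $L=\lceil tK^{4/5}\rceil$. Then (16) holds and $R\ge10L$. For $\beta=2$, the extra hypothesis gives $L/t\ge\mathcal L^{40}$. Let $T^{xy}=\int T_u^{xy}\,\omega(du)$. On the entries at distance at least $R$ from the diagonal, we replace $f(H)$ by

$$
\sum_{x,y}W_{xy}\,\Pi_xT^{xy}\Pi_y .
$$

This produces three errors, each of squared $\|\cdot\|_*$ norm $O(K^{-6/5})$:

- The remainder of the first-order expansion contributes $C(t/L)^{3/2}$, by Lemma 2.
- The distant entries of $f(H_0)$ contribute $CLt/R^2$, by Proposition 6.
- Inserting the projections contributes $C(t/L)^{3/2}$, by (9) with $\epsilon=Ct/L$. Proposition 6 supplies this value of $\epsilon$.

A term with $|x-y|\ge R+2L$ has only distant entries, and a term with $|x-y|<R-2L$ has none. For the terms that contribute, $w_{x-y}=s_{x-y}$, and the terms $(x,y)$ and $(y,x)$ have disjoint supports. Moreover, $\|T^{xy}\|_2^2=\mathcal K(\mu_x^0,\mu_y^0)$ by the spectral theorem. Averaging over $W$ and removing the projections again,

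$$
\Xi(R+2L)^{1/2}-CK^{-3/5}\le\mathcal T[f]^{1/2}\le\Xi(R-2L)^{1/2}+CK^{-3/5}, \tag{26}
$$

where

$$
\Xi(R')=\sum_{|r|\ge R'}s_ra_r,\qquad a_r=\mathbb E\,\mathcal K(\mu^0_0,\mu_r^0)\ge0 .
$$

*The amplitude.* By (24) and Proposition 7, uniformly in $r$,

$$
\bar a_r:=L^{-2}\sum_{0\le i,j<L}a_{r+j-i}=\mathbb E\,\mathcal K(\mu^0_{[0]},\mu^0_{[r]})=A[f]+O(tK^{-1/4000}).
$$

For $|r|\ge R/2$, the variance $s_r$ changes by a factor $1+O(L/R)$ over a distance $L$. Since $a_r\ge0$, up to such factors $\Xi(R')$ lies between the sums of $s_r\bar a_r$ over $|r|\ge R'+L$ and over $|r|\ge R'-L$. Finally, for $|R''-R|\le3L$,

$$
\sum_{|r|\ge R''}s_r=\frac{b^2}R\big(1+O(K^{-1/5})\big).
$$

Thus $\Xi(R\pm2L)=b^2A[f]/R+O(K^{-1-1/4000})$. Squaring (26) proves the Theorem with $c=1/4000$. ∎

## IX. Comparison with the virial expansion and critical scaling

Let $\beta=1$. Applying (25) with $R\to\infty$ shows that $P(\cdot,t)$ converges in $\ell^1$, and $\rho$ converges weakly, as $N\to\infty$. We work in this limit, with $t\ge1$.

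For $f=e^{-it\lambda}$, the Theorem reads

$$
\sum_{|r|\ge R}P(r,t)=\frac{b^2A(t)}R+O\big((t/R)^{1+c}\big),\qquad
A(t)=\int_{-t}^t(t-|u|)\,|\hat\rho(u)|^2du. \tag{27}
$$

This holds trivially for $0<R<t$ as well. The ratio $A(t)/t$ is positive and increases to $2\pi\int\rho^2$. Using also monotonicity in $R$, we conclude that the tail is bounded above and below by constant multiples of $t/R$ for all $R\ge t$. Therefore

$$
\sum_r|r|^mP(r,t)\asymp t^m\qquad(0<m<1),
$$

while the moments with $m\ge1$ diverge.

Integrating (27) against $\kappa\sin(\kappa R)\,dR$ gives

$$
\sum_re^{i\kappa r}P(r,t)=1-\frac\pi2\,b^2A(t)\,|\kappa|+O(|\kappa t|^{1+c}). \tag{28}
$$

This is the non-analytic momentum dependence identified in [1] as the signature of Lévy flights, now with its exact coefficient.

To resolve the energy, fix $j\in\mathcal B_{t_0}$ and polarize (3) between $j(\lambda)e^{-it\lambda}$ and $e^{-it\lambda}$. The term in the divided difference that falls on $j$ contributes $O(\sqrt t)$ to $A$. The other term is a Fejér kernel, which converges on $L^2$. Hence

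$$
\sum_{|r|\ge R}\int j(\varepsilon)\,\hat{\mathcal D}_r(\varepsilon,t)\,d\varepsilon
=\frac tR\Big[4\pi^2b^2\int j\rho^2\,d\varepsilon+o(1)\Big] \tag{29}
$$

as $t\to\infty$ and $R/t\to\infty$, at arbitrary relative rates. This is Eq. (2), summed over the tail and smoothed in energy. All higher orders in $b$ enter the amplitude only through the exact density of states.

## X. Conclusion

**(i)** In the orthogonal ensemble, the Lévy-flight tail found in [1] for $b\ll1$ is present at every fixed $b$. Its exponent is independent of $b$, and its amplitude is given by (27) and (29).

**(ii)** In the same ensemble, the averaged wave packet spreads on the scale $r\sim t$, with matching upper and lower bounds and no logarithmic correction.

**(iii)** In the unitary ensemble, the tail formula (3) holds for $R\ge t(\ln R)^{51}$. The restriction remains because the sign in (22) uses $G^T=G$.

These results concern tail sums and the Fourier transform, rather than $P(r,t)$ at a single site. They do not determine the multifractal part $r\ll t$ of the scaling function. We have not tried to optimize the exponent $c$ or the dependence of the constants on $b$.
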